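# A Constant-Factor Approximation for Maximum Connected Disk Coverage in the Plane with Arbitrary Coverage Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of at most $K$ UAVs on candidate sites in the plane. The UAVs share one communication radius and must form a connected network. A weighted user is covered if some UAV lies within that user's coverage radius, and the goal is to maximize the covered weight. We give a deterministic polynomial-time algorithm whose approximation ratio is an absolute constant, with no assumption on the coverage radii. Earlier guarantees deteriorate with $K$, with a hop parameter $h$, or with the ratio of coverage radius to communication radius. This answers the question of Huang, Li and Shi for budgeted connected sensor cover. The result extends to user utilities that are nonincreasing functions of the distance to the nearest UAV. The proof rounds a linear program over Voronoi diagrams that may overlap themselves, using a new theorem that cuts such diagrams into embedded pieces.

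**Keywords:** Connected coverage · Submodular optimization · Unit disk graphs · Approximation algorithms

## 1 Introduction

When ground infrastructure fails, unmanned aerial vehicles (UAVs) can serve as temporary base stations. They must reach the users and also stay in contact with each other. Two optimization problems arise: to cover everyone with the fewest UAVs, and to cover as much as possible with a given fleet. This paper concerns the second.

Gong, Wang, Lv and Yang [10] model it as the maximization of a monotone submodular function over connected sets of at most $K$ vertices. They obtain ratio $\Omega(1/\sqrt K)$ in general, and $\Omega(1/h)$ when the function is additive on sets that are $h$ hops apart. The instances that motivate their work are geometric: UAVs hover at one altitude, and both communication and coverage are determined by distance. Neither ratio is constant on this class, since two sites covering the same user can be arbitrarily many hops apart.

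Huang, Li and Shi [14] obtained a constant for the geometric problem when the coverage radius is at most a constant times the communication radius. They asked whether this assumption can be removed. We show that it can, even if each user has a different coverage radius (Theorem 2). Our constant is $10^{-7}$, and we have not tried to optimize it.

The proof has three steps.

1. The Voronoi diagram of a solution, cut along its minimum spanning tree, has a tree structure that dynamic programming can generate. The dynamic program also generates surfaces that overlap themselves and count a user many times. We use a linear program to find a distribution over surfaces that covers the plane once on average.
2. We cut each surface, along communication links, into pieces without self-overlap. The expected length of the cuts is $O(K)$.
3. We show that most pieces containing a user are well connected to the root in the fractional solution. Sampling the pieces then turns coverage into an additive prize.

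### 1.1 Related Work

For general monotone submodular functions, Kuo et al. [16] gave ratio $\Omega(1/\sqrt K)$. Cervenjak et al. [5] gave $\Omega(\varepsilon^3/r^\varepsilon)$ for every fixed $\varepsilon\in(0,1]$, where $r$ is the radius of an optimal tree. The recent submodular orienteering algorithm of Belgi and Nutov [3] yields $\Omega(1/\log K)$ in polynomial time, by comparison with a doubled optimal tree. To our knowledge, this is the best previous guarantee for our problem with unrestricted radii. A constant ratio for coverage functions on general graphs would give a logarithmic approximation for group Steiner tree. That is impossible unless NP has quasi-polynomial Las Vegas algorithms [12].

Constant ratios are known under locality assumptions. Khuller et al. [15] treated budgeted connected domination. Xu et al. [19] introduced $h$-hop functions, and Gong et al. [10] treated the real-valued case. In the plane, Huang, Li and Shi [14] obtained $\Omega(1/C^2)$ when the ratio of the two radii is at most $C$. Other geometric results concern the area of a connected union of unit disks [13], or UAVs that are not restricted to given sites [7].

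Several of our tools have precedents. These include dynamic programs for enclosing polygons [2] and self-overlapping curves [18], linear programs over triangulations [8], and the use of the Voronoi diagram of an unknown optimum [17]. Cutting an immersed disc along rays goes back to Blank [4]. Our Euler characteristic count is in the style of Ahlfors [1].

### 1.2 Organization

Section 2 gives definitions and two known results. Section 3 constructs the relaxation, and Section 4 proves the cutting theorem. Section 5 presents the algorithm and its guarantee. Section 6 concludes.

## 2 Preliminaries

**Definition 1.** An instance of *Maximum Connected Disk Coverage* (MCDC) consists of a finite set $V\subset\mathbb R^2$ of sites, a positive integer $K$, and finitely many users $u\in\mathbb R^2$ with weights $w_u\ge0$ and radii $R_u\ge0$. The graph $G=(V,E)$ joins sites at distance at most $1$. Site $a$ *covers* $u$ if $|ua|\le R_u$, and $f(S)$ is the weight of the users covered by $S$. The goal is to maximize $f(S)$ subject to $|S|\le K$ and $G[S]$ being connected.

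Write $OPT$ for the optimal value. Coordinates, weights and squared radii are rational. We may assume that $G$ is connected and $K\le|V|$.

We also assume general position. No three sites are collinear and no four are cocircular. No edge of $G$, and no side of a tile defined in Section 3, is vertical or passes through a user. To arrange this, enlarge all radii slightly, perturb the points and rescale. Neither $G$ nor the coverage relation changes.

Draw $G$ with straight segments and put a vertex at every crossing. This gives a connected plane graph $A$ on the sphere $\mathbb R^2\cup\{\infty\}$. The length $c$ of an edge of $A$ is its $\ell_1$-length. It is rational and at least the Euclidean length. Every edge of $G$ has length at most $2$.

**Definition 2 [19].** A normalized monotone submodular function $g$ on $V$ is *$h$-hop* if $g(S\cup S')=g(S)+g(S')$ whenever $S$ and $S'$ are at least $h$ hops apart in $G$.

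**Lemma 1 [10,19].** A $2$-hop function can be maximized over connected sets of at most $K$ vertices with ratio $1/30$ in deterministic polynomial time.

This is [10, Theorem 3] with $h=2$ for $K>145$, and enumeration otherwise.

**Lemma 2 [6,9].** Consider a graph with edge costs $c\ge0$, vertex prizes $p\ge0$ and a root $r$. In deterministic polynomial time one can find a tree $T\ni r$ such that
$$2p(T)-c(T)\ \ge\ 2\Big(\sum_v p_v\ell_v-\sum_e c_ey_e\Big)$$
for all $y\ge0$ and $0\le\ell\le1$ satisfying $y(\delta(Y))\ge\ell_v$ whenever $v\in Y$ and $r\notin Y$.

This restates the Goemans–Williamson guarantee: the cost of $T$ plus twice the missed prize is at most twice the value of the prize-collecting linear program.

## 3 Relaxing the MCDC Problem

Fix a site $r$, which is a guess for the lowest site of an optimal solution.

### 3.1 Diagrams

For an ordered pair $(a,b)$ of sites, order their perpendicular bisector so that it increases towards the left of $\overrightarrow{ab}$, and add a least point $-\infty$. For $p<q$ on the bisector, the *kite* $(a,b;p,q)$ consists of two *tiles* glued along $pq$. They are the triangle $apq$, *owned* by $a$, and the triangle $bpq$, owned by $b$. If $p=-\infty$, the tiles are obtained by sweeping $aq$ and $bq$ in the negative direction. The kite has *entry* $apb$ and *exit* $aqb$.

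A *branch* of type $(a,b,p)$ has one of two forms.

- **Wall.** Here $ab\in E$, and its midpoint $m$ satisfies $p<m$. The branch is the kite $(a,b;p,m)$. Its exit is the segment $ab$, which we call a wall from $a$ to $b$.
- **Fork.** Here a site $d$ lies to the left of $\overrightarrow{ab}$, and the circumcenter $o$ of $abd$ satisfies $p<o$. The branch consists of the kite $(a,b;p,o)$ and two branches of types $(a,d,o)$ and $(d,b,o)$. These three parts are glued along $oa$, $ob$ and $od$.

**Definition 3.** A *diagram* $D$ is built from a convex polygon with vertices in $V$ and lowest vertex $r$. Take a branch of type $(a,b,-\infty)$ for each counterclockwise side $(a,b)$. Between consecutive branches, glue the exterior normal cone at their common vertex, as a tile owned by that vertex. Add one point $\infty$. We require that there are at most $2K$ walls, and that $r$ lies only in tiles that it owns.

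Tiles are glued only as specified, and may overlap in the plane. Let $\Sigma$ be the glued surface and $\pi$ its natural map to the sphere.

**Lemma 3.** The surface $\Sigma$ is a closed disc with at most $8K$ tiles. Its boundary consists of the walls and maps to a closed walk $W$ in $G$ through $r$, with $c(W)\le4K$. On the interior of $\Sigma$, the map $\pi$ is a local homeomorphism that omits $r$.

*Proof.* By induction, a branch of type $(a,b,p)$ is a disc bounded by its entry and a walk of walls from $a$ to $b$. Hence $\Sigma$ is a disc with the stated boundary.

Tiles glued along a segment lie on opposite sides of it. At the circumcenter of a fork, the three kites fill the three sectors between $oa$, $ob$ and $od$. Near $\infty$, the unbounded tiles partition the exterior of the polygon. Thus $\pi$ is a local homeomorphism on the interior. Every preimage of $r$ is the owner's corner of a tile, so it lies on the boundary.

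A diagram with $k$ walls and $j$ polygon sides has $2k-j$ kites and $4k-j\le8K$ tiles. ∎

### 3.2 The Linear Program

The value of a tile is the weight of the users in it that its owner covers. Let $\mathrm{val}(D)$ be the sum over all tiles. Let $n_{ab}(D)$ count the walls from $a$ to $b$. Let $t_v(D)$ count the pairs formed by a tile owned by $v$ and a vertical direction, up or down, that points from $v$ into the tile. Put
$$k_v(D)=\sum_b n_{vb}(D)-t_v(D).$$

The program $\mathrm{LP}(r)$ chooses a probability distribution $z$ on diagrams, with expectation $\mathbb E$, and a flow $g$:
$$
\begin{aligned}
\max\quad&\mathbb E\,\mathrm{val}\\
\text{s.t.}\quad&\mathbb E\,n_{ab}=\mathbb E\,n_{ba},\quad g_{ab}=-g_{ba},\quad |g_{ab}|\le\mathbb E\,n_{ab}&&(ab\in E),\\
&\mathbb E\,k_v=\textstyle\sum_b g_{vb}&&(v\ne r).
\end{aligned}
$$

**Lemma 4.** In polynomial time one can either find an optimal solution of $\mathrm{LP}(r)$ with polynomial support or detect infeasibility. Its value is at least $f(S)$ for every feasible set $S$ with at least three sites and lowest site $r$.

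*Proof.* A linear function of the vector $(\mathrm{val},n,k)$ is a sum of contributions of tiles and walls. Dynamic programming maximizes it over branches of a given type with a given number of walls. A second dynamic program builds the polygon in angular order around $r$, remembering its first side, its last side and the number of walls.

We can therefore optimize over the convex hull of these vectors. By the equivalence of optimization and separation [11], we can solve $\mathrm{LP}(r)$ and express the solution using polynomially many diagrams.

Now let $T$ be a Euclidean minimum spanning tree of $S$. Its edges belong to $E$. The closed disk having such an edge as diameter contains no other point of $S$. So the edge is Delaunay, and its midpoint is interior to its Voronoi edge.

The duals of the other Delaunay edges form a spanning tree of the dual graph. Explore this tree from the outer face. Use a fork on entering a triangle, and a wall on reaching a side of an edge of $T$. This gives a diagram with $2|S|-2$ walls, whose tiles subdivide the Voronoi cells of their owners. Its value is $f(S)$.

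In this diagram $n_{ab}=n_{ba}=1$ on $T$, and $k_v=\deg_T(v)-2$ for $v\in S$. Sending one unit of flow along each edge of $T$, away from $r$, satisfies the constraints. ∎

From now on fix an optimal solution, of value $Z$. Put $N(p)=|\pi^{-1}(p)|$.

Let $\Delta$ be a closed disc on the sphere with $r\notin\Delta$. We always take its boundary to be polygonal, to avoid the vertices of $A$, and to cross edges transversally. Let $\mathrm{cr}(\Delta)$ count the crossings of $W$ with $\partial\Delta$. A *full copy* of $\Delta$ is a component of $\pi^{-1}(\Delta)$ disjoint from $\partial\Sigma$. It is a covering space of $\Delta$, so it maps homeomorphically onto $\Delta$. Let $\mathrm{full}(\Delta)$ count the full copies.

**Lemma 5.** We have $\mathbb E\,N(p)=1$ for every $p\notin A$. Moreover,
$$\mathbb E\,\mathrm{full}(\Delta)\ge1-\tfrac12\mathbb E\,\mathrm{cr}(\Delta).$$

*Proof.* The function $N$ is constant on each face of $A$ and equals $1$ near $\infty$. Across a segment $ab$ it changes by $\pm(n_{ab}-n_{ba})$. This proves the first statement.

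Let $\bar N(p)$ be the average of $N$ just above and just below $p$, with $\bar N(\infty)=1$. Then $\mathbb E\,\bar N\equiv1$. An interior preimage of $p$ contributes $1$ to $\bar N(p)$, and a preimage in the relative interior of a wall contributes $1/2$. The corners over a site $v$ contribute $t_v/2$ in total, and there are $\sum_b n_{vb}$ of them. Setting $k_p=0$ for $p\notin V$, we get
$$N(p)=\bar N(p)+\tfrac12|\pi^{-1}(p)\cap\partial\Sigma|+\tfrac12k_p .$$

Triangulate $\Delta$ compatibly with all tiles in the support of $z$. Sum this identity over the open simplices with signs $(-1)^{\dim}$. Since $W$ visits $r\notin\Delta$, the set $\pi^{-1}(\Delta)\cap\partial\Sigma$ consists of $\mathrm{cr}(\Delta)/2$ arcs. Hence the Euler characteristic satisfies
$$\mathbb E\,\chi(\pi^{-1}(\Delta))=1+\tfrac14\mathbb E\,\mathrm{cr}(\Delta)+\tfrac12\sum_{v\in V\cap\Delta}\mathbb E\,k_v .$$

The last sum is the net flow leaving $V\cap\Delta$, which is at least $-\mathbb E\,\mathrm{cr}(\Delta)/2$. So the expected Euler characteristic is at least $1$. Each component of $\pi^{-1}(\Delta)$ has Euler characteristic at most $1$, and at most $\mathrm{cr}(\Delta)/2$ components meet $\partial\Sigma$. ∎

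## 4 Cutting Diagrams into Embedded Pieces

### 4.1 Hills, Chords and Cells

Let $\tau$ be a shortest-path tree of $A$ rooted at $r$. The *height* of a vertex is its distance from $r$. Let $0=s_0<s_1<\cdots$ be the heights that occur. Subdivide the edges of $\tau$ so that each joins consecutive heights.

For $i\ge1$, a component $H$ of the subgraph induced by the vertices of height at least $s_i$ is a *hill*, of weight $\nu(H)=s_i-s_{i-1}$. Two hills are nested or disjoint. Both a hill and its complement are connected. So there is a Jordan curve $\gamma_H$ that crosses each edge leaving $H$ once and meets $A$ nowhere else. Let $\Delta_H$ be its closed side containing $H$.

The hills whose curves cross a given edge have total weight at most the length of that edge. An edge of $\tau$ is crossed by exactly one curve, and for it equality holds.

Choose a point $p_H\in\gamma_H\setminus A$. In a diagram, $\pi^{-1}(\gamma_H)$ consists of closed curves and of arcs ending on $\partial\Sigma$. Cut the arcs at the preimages of $p_H$, and call the resulting subarcs the *strands* of $H$. The map $\pi$ is injective on the interior of each strand. Put
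$$\sigma(D)=\sum_H\nu(H)\cdot(\text{number of strands of }H).$$

**Lemma 6.** $\mathbb E\,\sigma\le4K$.

*Proof.* There are $\mathrm{cr}(\Delta_H)/2$ arcs. They contain at most $N(p_H)-\mathrm{full}(\Delta_H)$ preimages of $p_H$. By Lemma 5, the expected number of strands of $H$ is at most $\mathbb E\,\mathrm{cr}(\Delta_H)$. Finally, $\sum_H\nu(H)\,\mathrm{cr}(\Delta_H)\le c(W)\le4K$. ∎

For the rest of this section, fix one diagram and consider the graph $\pi^{-1}(A)$ on $\Sigma$. Its faces, called *sheets*, map homeomorphically onto faces of $A$. Its vertices inherit heights. Two distinct edges with the same image are *twins*.

Suppose an interior edge starts at a boundary vertex and descends over an edge of $\tau$. Continue along the unique lift of the tree path towards $r$ until the first boundary vertex. Such a vertex exists because $r$ has no interior preimage. We call this path a *chord*, and its first vertex its *top*.

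The first edge of a chord lies on no other chord. Chords that meet at an interior vertex continue together, so chords do not cross. They divide the interior of $\Sigma$ into open *cells*. The cells are the nodes of a tree $\mathcal T$, in which each chord joins the two cells beside its first edge. Deleting a chord from $\mathcal T$ separates the cells on its two sides.

**Lemma 7.** The map $\pi$ is injective on every cell.

*Proof.* Consider an interior edge that lies over $\tau$ but on no chord. Lift the subtree of $\tau$ above it. Every vertex reached is interior, since otherwise a chord would descend through the edge. Walking around this lifted subtree joins the two sides of the edge while crossing only interior edges over $A\setminus\tau$.

Thus any two sheets of a cell are joined by crossing only such edges. A shortest sequence of these crossings projects to a walk without backtracking in the dual spanning tree formed by $A\setminus\tau$. Such a walk is not closed, so distinct sheets of a cell have distinct images. Since $\pi$ is an open map on the interior, it is injective on the whole cell. ∎

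### 4.2 A Hierarchy with Few Overlaps

A *cluster* $\mathcal C$ is a subtree of $\mathcal T$. Its edges are its *inner* chords. The chords with exactly one end in $\mathcal C$ are its *bounding* chords. Let $\bar{\mathcal C}\subseteq\Sigma$ be the intersection of those closed sides of the bounding chords that contain $\mathcal C$. The boundary walk $\partial\mathcal C$ consists of the bounding chords and parts of $\partial\Sigma$. An interior edge is *inside* $\mathcal C$ if the cells on both of its sides belong to $\mathcal C$.

A *hierarchy* is the family of clusters obtained by splitting $\mathcal T$ recursively, one chord at a time, down to single cells. For an interior edge $\eta$, let $\mathcal C(\eta)$ be the smallest cluster of the hierarchy that has $\eta$ inside. Call $\eta$ *bad* if it has a twin inside $\mathcal C(\eta)$, and *good* otherwise. If $\eta$ is bad, then $\mathcal C(\eta)$ is not a single cell, by Lemma 7. So $\eta$ lies on the chord at which $\mathcal C(\eta)$ is split.

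**Lemma 8.** In polynomial time one can construct a hierarchy whose bad edges have total length at most $3c(W)+56\sigma$.

*Proof.* Root $\mathcal T$ at any cell. For a chord $e$ and a hill $H$, let $I_H(e)$ be the set of strand ends of $H$ on the side of $e$ away from the root. Ends of different strands count as different elements.

The image of a chord crosses $\gamma_H$ at most once. If it does, we say that the chord *crosses* $H$. It follows that closed curves in $\pi^{-1}(\gamma_H)$ meet no chord, and that $e$ crosses $H$ exactly when $|I_H(e)|$ is odd.

**Step 1: blocks.** We select chords called *breaks*, working away from the root. All chords at the root cell are breaks. For any other chord $e$, let $e_0$ be its nearest ancestor that is a break. Make $e$ a break unless there are a hill $H$ and a child chord $e'$ of $e$ such that
$$I_H(e')=I_H(e_0)\quad\text{and this set has odd size.}\tag{1}$$

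Fix a hill $H$ with $m$ strands. The sets $I_H(e)$ form a laminar family on $2m$ elements, so there are at most $4m$ distinct nonempty ones. The chords with a given odd set form a path directed away from the root. After the first break on this path, every later chord except possibly the last satisfies (1). So at most $8m$ breaks cross $H$, and the breaks have total length at most $8\sigma$.

Split at all breaks first, and call the resulting clusters *blocks*. Then
$$\sum_{\mathcal B}c(\partial\mathcal B)\le c(W)+16\sigma.\tag{2}$$
It remains to split each block $\mathcal B$ with bad length at most $3c(\partial\mathcal B)$.

**Step 2: splitting a block.** Let $\mathcal B$ have at least two cells, and let $e_0$ be the break joining it to its parent. For each leaf of the rooted tree $\mathcal B$, its parent chord satisfies (1) for some hill $H$ and some chord $e'$. This $e'$ is a bounding chord of $\mathcal B$. Condition (1) has the following consequence.

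> (∗) Among the inner and bounding chords of $\mathcal B$, exactly those on the path from $e_0$ to $e'$ cross $H$. Exactly one strand of $H$ meets $\bar{\mathcal B}$, and it has no end there.

Indeed, all strand ends beyond $e_0$ lie beyond $e'$. So a strand meeting $\bar{\mathcal B}$ must cross $e_0$, and only one strand does.

The hills chosen for different leaves are distinct by (∗). They are nested, because $e_0$ crosses all of them. Number the leaves so that their hills satisfy $H_1\subset H_2\subset\cdots$.

Let $\mathcal C_j$ be the union of the paths from the root of $\mathcal B$ to the first $j$ leaves, with $\mathcal C_0=\emptyset$. Then $P_j=\mathcal C_j\setminus\mathcal C_{j-1}$ is a path. Let $e^j$ be the parent chord of its first cell. We use two facts.

- **(F1)** Every inner chord of $\mathcal C_j$ has its top over $H_j$, because it crosses some $H_i$ with $i\le j$.
- **(F2)** For $j'>j$, no vertex of $e^{j'}$ lies over $H_j$, because $e^{j'}$ crosses $H_{j'}\supset H_j$ but does not cross $H_j$.

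For $j\ge2$, in decreasing order, split $\mathcal C_j$ at $e^j$ into $\mathcal C_{j-1}$ and $P_j$.

Let $P_j$ have cells $Q_1,\dots,Q_k$, where $Q_i$ lies between chords $e_i$ and $e_{i+1}$. Here $e_1=e^j$, and $e_{k+1}$ is the chord $e'$ of the leaf. By (∗), the boundary walk of $Q_i$ crosses $\gamma_{H_j}$ only on $e_i$ and $e_{i+1}$. Its part over $H_j$ therefore consists of the upper parts of these two chords and a walk $L_i$ joining their tops. By (F2), $L_i$ uses no inner chord of $\mathcal B$. Hence these walks, over all cells of the block, are disjoint portions of the walk $\partial\mathcal B$.

To split a subpath of $P_j$, choose a cell $Q_i$ in it whose walk $L_i$ reaches the least height. Split at whichever of $e_i,e_{i+1}$ are inner chords, and recurse.

**Step 3: edges without twins.** Let $\mathcal C\subseteq\mathcal C_j$ be a cluster. Let $e$ be an inner chord of $\mathcal C$ that crosses $H_j$, and let $\eta^*$ be the edge on which it crosses. We prove three statements.

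*(a) The edge $\eta^*$ has no twin in $\bar{\mathcal C}$.*

By (∗) and injectivity on strands, such a twin would meet a closed curve of $\pi^{-1}(\gamma_{H_j})$. This curve meets no chord, so the disc it bounds lies in one cell $Q$ of $\mathcal C$. The disc maps injectively and omits $r$, so its image is $\Delta_{H_j}$.

The cell $Q$ is incident with an inner chord of $\mathcal C$, whose top lies over $H_j$ by (F1). Points of $Q$ near this top lie outside the disc and also map into $\Delta_{H_j}$. This contradicts Lemma 7.

*(b) No edge of $e$ lower than $\eta^*$ has a twin inside $\mathcal C$.*

Take the highest counterexample $\eta$, with twin $\eta'$. The upper end $v'$ of $\eta'$ does not lie over $H_j$. If $v'$ were a boundary vertex, then $\eta'$ would begin an inner chord of $\mathcal C$, contrary to (F1). So $v'$ is interior. By local injectivity it differs from the upper end of $\eta$.

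No bounding chord passes through $v'$, since it would continue along $\eta'$. Hence all edges at $v'$ are inside $\mathcal C$. One of them is a twin of the next higher edge of $e$. This contradicts (a) or the choice of $\eta$.

*(c) Suppose $\mathcal C\subseteq P_j$ and the walks $L_i$ of its cells stay at height at least $s$. Then no edge of $e$ higher than $\eta^*$ whose lower end has height less than $s$ has a twin in $\bar{\mathcal C}$.*

Take the lowest counterexample $\eta$, with twin $\eta'$. The lower end $v'$ of $\eta'$ lies over $H_j$ at height less than $s$. Every boundary vertex of $\Sigma$ in $\bar{\mathcal C}$ over $H_j$ lies on one of the walks $L_i$. So $v'$ is interior, and it differs from the lower end of $\eta$.

The edge descending from $v'$ over $\tau$ stays in $\bar{\mathcal C}$, because any bounding chord through $v'$ contains it. It is a twin of the next lower edge of $e$. This contradicts (a) or the choice of $\eta$.

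**Step 4: the bad length.** When $\mathcal C_j$ is split at $e^j$, statements (a) and (b) show that the bad edges are higher than $\eta^*$. Each is therefore crossed by the curve of a hill $H\subset H_j$.

Fix $H$, and consider the chords $e^j$ that cross $H$ and have $H\subset H_j$. None is a descendant of another. Indeed, a descendant $e^{j'}$ of $e^j$ has $j'>j$, so it avoids $H_j$ by (F2). The portions of $\partial\mathcal B$ beyond these chords are therefore disjoint. Each portion joins the two ends of its chord, so it crosses $\gamma_H$. Summing with weights $\nu(H)$ bounds the bad length of these splits by $c(\partial\mathcal B)$.

When a cell $Q_i$ is split off a subpath, let $s$ be the least height on $L_i$. By (a)–(c), the bad edges on $e_i$ and $e_{i+1}$ lie at height at least $s$. The walk $L_i$ joins the tops of both chords to height $s$, so each chord contributes at most $c(L_i)$. These splits contribute at most $2c(\partial\mathcal B)$ in total.

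By (2), the total bad length is at most $8\sigma+3(c(W)+16\sigma)$. ∎

### 4.3 The Cutting Theorem

**Theorem 1.** For every diagram, one can find in polynomial time a set $J$ of interior edges of $\pi^{-1}(A)$ such that:

1. $c(J)\le10c(W)+168\sigma$;
2. $J\cup\partial\Sigma$ is connected;
3. $\pi$ is injective on each component of $\Sigma\setminus(J\cup\partial\Sigma)$.

*Proof.* Use the hierarchy of Lemma 8. Given a set of sheets over one face of $A$, define the *name* of a member to be the largest cluster of the hierarchy that contains it and no other member. Names exist by Lemma 7, and they are pairwise disjoint. Hence adding one sheet to the set changes at most one existing name.

Name every sheet with respect to all sheets over its face. Let $J$ consist of the bad edges, together with the good edges whose two sides have different names. All sheets in a component of $\Sigma\setminus(J\cup\partial\Sigma)$ have the same name. They therefore lie over different faces, which gives property 3.

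To bound $c(J)$, fix an edge of $A$ with $a$ boundary lifts and $b$ bad lifts. The clusters $\mathcal C(\eta)$ of its good lifts are pairwise disjoint. Suppose first that we name only the sheets on the left of the good lifts. The name at $\eta$ is then the largest cluster that contains $\mathcal C(\eta)$ and avoids the clusters of the other good lifts. The same description holds on the right, so the two names agree.

To obtain the actual names, we add $a+2b$ sheets in total on the two sides. So at most $a+2b$ good lifts enter $J$, and at most $a+3b$ lifts altogether. Lemma 8 now gives property 1.

Finally, delete edges from $J$ until it is minimal subject to property 3. Suppose $J\cup\partial\Sigma$ is disconnected. Then some component $X$ contains a simple closed curve bounding a disc $B$ that contains an edge of $J$.

The image of this curve is a Jordan curve. The number of preimages in $B$ is constant on each of its sides, and it is zero on the side containing $r$. So $B$ is a covering space of the other side and maps homeomorphically onto it.

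The set $X\setminus B$ is connected. Its image avoids the Jordan curve, and near the curve it lies on the side of $r$. Thus $\pi$ is injective on $X\cup B$. The edges of $J$ in $B$ can then be deleted, contradicting minimality. ∎

## 5 Approximating the MCDC Problem

### 5.1 Warm-Up: Small Radii

The following case is essentially known; compare [14].

**Lemma 9.** If all $R_u<3$, MCDC has a deterministic polynomial-time $1/5070$-approximation.

*Proof.* Partition the plane into squares of side $1/2$, and put $\hat f(S)=\sum_Qf(S\cap Q)$, summing over the squares. The sites in a square form a clique, so $\hat f$ is a $2$-hop function. Each user's disk meets at most $169$ squares, so $f\le\hat f\le169f$. Apply Lemma 1. ∎

### 5.2 Pieces for Large Radii

Now assume that all $R_u\ge3$. Apply Theorem 1 to every diagram in the support of $z$, and call the resulting components *pieces*. A piece $X$ of diagram $D$ is an open disc. Give it mass $z_X=z_D$, and let $W_X$ be the image of its boundary walk.

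Let $y(\eta)$ be the number of traversals of an edge $\eta$ of $A$ by the walks $W_X$, weighted by their masses. Let $\lambda_X$ be the minimum of $1$ and the least $y$-capacity of a cut separating all of $W_X$ from $r$. If $r\in W_X$, put $\lambda_X=1$. Since $J\cup\partial\Sigma$ is connected, $\lambda_X\ge z_X$.

**Lemma 10.** For every user $u$ and every $t\in(0,1]$, the pieces with $u\in\pi(X)$ and $\lambda_X<t$ have total mass less than $t$.

*Proof.* Among these pieces, choose $X$ whose image has the largest spherical area. Since $W_X$ and $A$ are connected, the cut defining $\lambda_X$ can be chosen with both sides connected. It is then given by the boundary of a disc $\Delta$ that contains $W_X$ and not $r$. The set $\pi(X)$ omits $r$ and has its frontier in $W_X$. So its closure lies in the interior of $\Delta$.

If a full copy of $\Delta$ is not contained in one piece, then an edge of $J$ crosses its boundary, because $J\cup\partial\Sigma$ is connected. Different copies give different crossings, and no piece contains two copies. The cut capacity $\lambda_X$ counts the crossings of both $W$ and $J$. By Lemma 5, the pieces whose images contain $\Delta$ therefore have mass at least $1-\lambda_X$.

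These images contain $u$ and have larger area than $\pi(X)$. All pieces over $u$ together have mass $\mathbb E\,N(u)=1$. So the pieces in the statement have mass at most $\lambda_X<t$. ∎

Say that $X$ *serves* $u$ if it contains a preimage of $u$ lying in a tile whose owner $a$ covers $u$. Let $\theta_u\le1$ be the mass of the pieces serving $u$. A piece contains at most one preimage of $u$, so
$$\sum_uw_u\theta_u=Z.\tag{3}$$

Suppose $X$ serves $u$ through the owner $a$. Follow the segment from $u$ to $a$ within that tile. It first leaves $X$ at a point $q$ of $W_X$. If $|qa|<5/8$ and $|ua|>2$, call $a$ an *extra site* of $X$. Let $B_X$ be the set of extra sites, and put $c_X=c(W_X)+|B_X|$.

**Lemma 11.** $\sum_Xz_Xc_X\le\beta K$, where $\beta=2200$.

*Proof.* Suppose a tile makes its owner $a$ an extra site of $k$ pieces. Within the tile, each of these pieces contains a radial segment running from distance $1$ to distance $2$ from $a$.

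A tile is an angle at $a$, possibly truncated by a half-plane. So each circle around $a$ meets it in at most two arcs. For almost every radius in $(1,2)$, the circle therefore meets $J$ at least $k-2$ times in the interior of the tile. Integrating over the radius shows that $J$ has length at least $k-2$ there.

Summing over the tiles of one diagram gives $\sum_X|B_X|\le16K+c(J)$. Also $\sum_Xc(W_X)=c(W)+2c(J)$. Theorem 1 and Lemma 6 give $\mathbb E\,c(J)\le712K$. The total is at most $(4+16+3\cdot712)K\le\beta K$. ∎

**Lemma 12.** Let $F$ be a connected subgraph of $A$, and let $\mathcal X$ be a set of pieces whose walks $W_X$ lie in $F$. In polynomial time one can find a connected set of at most $16c(F)+2+\sum_{X\in\mathcal X}|B_X|$ sites that covers every user served by a piece in $\mathcal X$.

*Proof.* A site within distance $\sqrt3/2$ of an edge of $G$ is equal or adjacent to one of its endpoints. Indeed, the nearest point of the edge is either an endpoint or the foot of a perpendicular within $1/2$ of an endpoint.

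Traverse $F$ by a closed walk of length $2c(F)$. Choose at most $8c(F)+1$ sample points on it, spaced at most $1/4$ apart. For each sample, put both endpoints of an edge of $G$ containing it into a set $S$.

One of these endpoints is within $1/2$ of the sample, and hence within $3/4<\sqrt3/2$ of the preceding sample. So $G[S]$ is connected. Every point of $F$ is within $5/8$ of $S$. Every site within $5/8$ of $F$ is within $3/4$ of a sample, so it belongs to $S$ or is adjacent to $S$. We can therefore add all sets $B_X$ while preserving connectivity.

Let $X\in\mathcal X$ serve $u$, with $a$ and $q$ as above. Some site of $S$ is within $|uq|+5/8$ of $u$. If $|qa|\ge5/8$, this distance is at most $|ua|\le R_u$. If $|ua|\le2$, it is less than $3\le R_u$. In the remaining case $a\in B_X$, and $a$ covers $u$. ∎

### 5.3 Algorithm and Performance Guarantees

For a user $u$, let $\mathcal X_u$ be the set of pieces that serve $u$ and have $\lambda_X\ge\theta_u/2$. Given a set $\mathcal M$ of *marked* pieces, assign $u$ to $X$ if $\mathcal M\cap\mathcal X_u=\{X\}$. Let $p_X$ be the weight assigned to $X$. For $Z>0$, define
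$$P=\sum_{X\in\mathcal M}\lambda_Xp_X,\qquad C=\sum_\eta c(\eta)y(\eta)+2\sum_{X\in\mathcal M}\lambda_Xc_X,\qquad \mu=\frac{32\beta K}{Z}.$$

**Lemma 13.** A set $\mathcal M$ with $\mu P-C\ge\beta K/2$ can be found in deterministic polynomial time.

*Proof.* Mark each piece independently with probability $z_X/(4\lambda_X)\le1/4$. Lemma 11 shows that $C$ has expectation at most $3\beta K/2$.

Let $\theta_u>0$. The marking probabilities in $\mathcal X_u$ sum to at most $1/2$. So $u$ is assigned to a given $X\in\mathcal X_u$ with probability at least $z_X/(8\lambda_X)$. By Lemma 10, $\mathcal X_u$ has mass at least $\theta_u/2$. Hence $u$ contributes at least $w_u\theta_u/16$ to the expectation of $P$.

By (3), $P$ has expectation at least $Z/16$. So $\mu P-C$ has expectation at least $\beta K/2$. It is a sum of polynomially many products of independent indicators, and the method of conditional expectations applies. ∎

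---

**Algorithm 1.** Algorithm for the MCDC problem

**Input:** An MCDC instance. **Output:** A connected set of at most $K$ sites.

1. Record all feasible sets of at most two sites.
2. Record the solution of Lemma 9 for the users with $R_u<3$.
3. Keep only the users with $R_u\ge3$. For each $r\in V$ such that $\mathrm{LP}(r)$ is feasible with value $Z>0$:
   - (a) Compute the pieces by Theorem 1, and the set $\mathcal M$ by Lemma 13.
   - (b) For each $X\in\mathcal M$, add to $A$ a vertex $v_X$ of prize $\mu p_X$. Join it to one vertex of $W_X$ by an edge of cost $c_X$. All other prizes are zero.
   - (c) Find a tree $T$ in this graph by Lemma 2.
   - (d) In $T$, replace each vertex $v_X$ and its edge by the walk $W_X$. Apply Lemma 12 to obtain a connected set $S'$ of sites.
   - (e) Divide a tour of a spanning tree of $G[S']$ into at most $\lceil2|S'|/K\rceil$ walks of at most $K$ vertices. Record their vertex sets.
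4. Return the best recorded set for the original instance.

---

**Theorem 2.** Algorithm 1 runs in deterministic polynomial time. On every MCDC instance it returns a feasible set of value at least $10^{-7}\,OPT$.

*Proof.* Every recorded set is feasible. There are polynomially many diagrams in each support, and each has polynomial size. So every step takes polynomial time.

Consider one iteration of Step 3. Extend $y$ by adding capacity $\lambda_X$ along $W_X$ and on the edge at $v_X$, for each $X\in\mathcal M$. The resulting capacities cost at most $C$.

A cut separating $v_X$ from $r$ either contains the edge at $v_X$, splits $W_X$, or separates all of $W_X$ from $r$. In each case its capacity is at least $\lambda_X$. So Lemma 2 applies with $\ell_{v_X}=\lambda_X$ and $\ell=0$ elsewhere. Each user is assigned to at most one piece, so Lemmas 2, 12 and 13 give
$$2\mu f(S')\ \ge\ 2\mu\sum_{v_X\in T}p_X\ \ge\ c(T)+2(\mu P-C)\ \ge\ c(T)+\beta K.$$

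Lemma 12 also gives $|S'|\le16c(T)+2$. The number of walks in Step 3(e) is therefore at most $32(c(T)+\beta K)/K$. By subadditivity of $f$, one of them has value at least
$$\frac{K}{64\mu}=\frac{Z}{2048\beta}.$$

Let $OPT_1$ and $OPT_2$ be the optimal values for the users with small and large radii, respectively. Then $OPT\le OPT_1+OPT_2$. Either Step 1 attains $OPT_2$, or Lemma 4 gives $Z\ge OPT_2$ for some $r$. Together with Lemma 9, this shows that the returned set $S$ satisfies
$$OPT\le(5070+2048\beta)f(S)\le10^7f(S).\qquad∎$$

**Corollary 1.** Theorem 2 also holds for objectives $f(S)=\sum_u\max_{a\in S}\phi_u(|ua|)$, where each $\phi_u$ is nonnegative and nonincreasing and the values $\phi_u(|ua|)$ are given as rationals.

*Proof.* Let $d_1<\dots<d_m$ be the distinct distances from $u$ to the sites. Replace $u$ by $m$ users at the same point, with radii $d_i$ and weights $\phi_u(d_i)-\phi_u(d_{i+1})$, taking $\phi_u(d_{m+1})=0$. The objective is unchanged. ∎

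**Corollary 2.** For every MCDC instance and every $\varepsilon\in(0,1)$, one can find in polynomial time a connected set of $O(K\log(2/\varepsilon))$ sites with value at least $(1-\varepsilon)OPT$.

*Proof.* Guess a site $v$ of an optimal solution, and keep only the sites within $K$ hops of $v$. Run Algorithm 1 repeatedly on the uncovered users, joining each output to $v$ by a shortest path. Each round adds at most $2K$ sites and closes a constant fraction of the remaining gap to $OPT$. ∎

## 6 Conclusion

Maximum connected disk coverage in the plane, with a common communication radius, has a polynomial-time constant-factor approximation for arbitrary coverage radii. The dependence on $K$ or $h$ in the general submodular guarantees is therefore unnecessary in this model.

Our constant is very small and the algorithm uses the ellipsoid method, so the result is theoretical and we report no experiments. It would be useful to obtain a practical constant. Our proof also does not cover site costs, or radii that differ from one UAV to another.
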